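# Strongly monotone sections of strictly monotone pairs of mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Huang and Zheng noticed that pairs of weakly homogeneous mappings often lose strong monotonicity at a point or at infinity, and they based their uniqueness theory for generalized variational inequalities on strict monotonicity instead. This paper asks on how large a convex set a strictly monotone pair in $\mathbb R^n$ must still be strongly monotone. For $C^2$ pairs the guaranteed dimension is exactly $\lceil n/3\rceil$, and the worst case is attained by a cubic polynomial. For $C^1$ pairs it is $1$, and for continuous pairs it is $0$. No change of variables improves these numbers. We also show that, near each point of a dense open set, a strictly monotone $C^2$ pair is monotone of order exactly $2$ or exactly $4$. At such points the natural residual gives an error bound with exponent $1$ or $1/3$, whatever the dimension and the degrees of the mappings.

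**Key words:** Generalized variational inequality, Weakly homogeneous mapping, Strictly monotone mapping, Strongly monotone mapping, Error bound.

**Mathematics Subject Classifications:** 47H05, 90C33, 65K10

## 1 Introduction

Monotonicity is the standard source of uniqueness for variational inequalities (VIs) and complementarity problems (CPs). Strict monotonicity rules out a second solution, while strong monotonicity also gives existence and error bounds (see [4]).

The generalized variational inequality (GVI) of Noor [14] involves a pair of mappings $(f,g)$. Pang and Yao [18] proved its unique solvability for strongly monotone pairs, under further conditions on $g$. For the weakly homogeneous mappings of Gowda and Sossa [5], Bai, Huang and Zheng [1] found two obstructions to strong monotonicity: slow growth at infinity, and degeneracy at a point. They then proved uniqueness theorems under strict monotonicity. Related results for tensor and polynomial VIs are given in [21] and [7]. The set on which a strictly monotone mapping degenerates also matters in elliptic regularity theory [10].

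This raises the following question.

> If a pair is strictly monotone on a convex set in $\mathbb R^n$ with nonempty interior, on how large a convex subset must it be strongly monotone?

We measure size by dimension. For affine pairs, and for gradients of strictly convex $C^2$ functions, the answer is well known to be $n$. For general smooth mappings we know of no earlier lower bound beyond the trivial value $1$, even when $g$ is the identity. For pairs the question has a second side. A substitution $x=\varphi(z)$ gives an equivalent GVI, but it can create strong monotonicity. A convincing upper bound must therefore hold in all coordinates.

Our results fall into three groups.

- First, the symmetrized Jacobian of a strictly monotone $C^2$ pair has rank at least $n/3$ on a dense open set. Hence the pair is strongly monotone on a convex set of dimension $\lceil n/3\rceil$. On the same dense set we determine the order of monotonicity and the best exponent of an error bound that is uniform in the constraint set.
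- Second, every integer between $n/3$ and $n$ is the constant rank of a strictly monotone polynomial mapping of degree at most three. So $\lceil n/3\rceil$ is optimal, in all coordinates.
- Third, the $C^2$ assumption cannot be lowered to $C^1$. The guaranteed dimension drops to $1$ for $C^1$ pairs and to $0$ for continuous pairs. All our extremal examples are weakly homogeneous and satisfy the hypotheses of a uniqueness theorem of [1].

The methods are borrowed from the theory of isometric immersions. The rank bound is modelled on the nullity theory of Chern and Kuiper [2] and Hartman and Nirenberg [6], and it uses a minimization argument of Otsuki [17]. That theory would suggest the fraction $1/2$. The fraction $1/3$ appears because here the degenerate directions need not be tangent to a foliation. The $C^1$ example uses the Nash–Kuiper iteration [13, 9], in the form developed by Lewicka and Pakzad [12] and Lewicka [11].

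Sect. 2 collects definitions and two lemmas, and Sect. 3 discusses changes of variables. The rank bound is proved in Sect. 4 and shown to be sharp in Sect. 5. Sect. 6 treats pairs of lower smoothness. Sect. 7 gives consequences for GVIs and their subclasses, and Sect. 8 concludes.

## 2 Preliminary

We work in $\mathbb R^n$ with the Euclidean inner product and norm. For a nonempty closed convex set $K$, we write $\Pi_K$ for the projection onto $K$ and $K^\infty$ for its recession cone. The notation $X\asymp Y$ means that $cY\le X\le CY$ for some positive constants $c$ and $C$.

### 2.1 Variational inequalities with a pair of mappings

Let $f,g:\mathbb R^n\to\mathbb R^n$ be continuous. The problem GVI$(f,g,K)$ asks for a point $x$ with
$$g(x)\in K,\qquad \langle f(x),y-g(x)\rangle\ge0\quad\text{for all }y\in K.$$
Its solutions are the zeros of the natural residual $(f,g)^{nat}_K(x):=g(x)-\Pi_K[g(x)-f(x)]$. When $g$ is the identity, we write VI$(f,K)$. Put
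$$Q(x,y):=\langle f(x)-f(y),\,g(x)-g(y)\rangle .$$

**Definition 2.1** ([18, 1]). The pair $(f,g)$ is *strictly monotone on $K$* if $Q(x,y)>0$ for all distinct $x,y\in g^{-1}(K)$. It is *strongly monotone on $K$* if there is $c>0$ such that $Q(x,y)\ge c\|x-y\|^2$ for all $x,y\in g^{-1}(K)$. When $g$ is the identity, we apply these terms to $f$.

Our standing assumption is the following.

**(A)** The set $K$ is closed and convex, the pair $(f,g)$ is strictly monotone on $K$, and the open set $\Omega:=g^{-1}(\operatorname{int}K)$ is nonempty.

Under (A), $g$ is injective on $g^{-1}(K)$. We call $(f,g)$ a *$C^r$ pair* if both mappings are $C^r$ on $\Omega$.

A continuous mapping $f$ is *weakly homogeneous* of degree $\delta>0$ if $f(x)=f^\infty(x)+o(\|x\|^\delta)$ as $\|x\|\to\infty$, where $f^\infty$ is continuous and positively homogeneous of degree $\delta$. The next result is the case $g(x)=x$ of the first theorem in [1, Sect. 4]. We quote it only to show where our examples lie.

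**Theorem 2.1** ([1]). *Let $K$ be a nonempty closed convex set, and let $f$ be weakly homogeneous and strictly monotone on $K$. If $\langle f^\infty(x),x\rangle\ne0$ for all nonzero $x\in K^\infty$, then* VI$(f,K)$ *has exactly one solution.*

### 2.2 Symmetrized Jacobians

For a $C^1$ mapping $T$ on an open convex set, define
$$S_T:=\tfrac12(DT+DT^{\mathsf T}),\qquad Q_T(u,u'):=\langle T(u)-T(u'),u-u'\rangle .$$
Then
$$Q_T(u,u+v)=\int_0^1\langle S_T(u+tv)v,v\rangle\,dt. \tag{2.1}$$
In particular, $S_T$ is positive semidefinite when $T$ is monotone. For a $C^1$ pair, the *symmetrized Jacobian* is
$$M:=\tfrac12\,(Dg^{\mathsf T}Df+Df^{\mathsf T}Dg).$$

**Lemma 2.1.** *Let $(f,g)$ be a $C^r$ pair satisfying* (A), *with $r\ge1$. Then $\Omega_0:=\{x\in\Omega:\det Dg(x)\ne0\}$ is open and dense in $\Omega$. Each point of $\Omega_0$ has a neighbourhood that $g$ maps onto an open ball $G\subseteq K$ by a bi-Lipschitz $C^r$ diffeomorphism. The mapping $T:=f\circ g^{-1}$ is $C^r$ and strictly monotone on $G$, and on $g^{-1}(G)$ we have*
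$$Q(x,y)=Q_T(g(x),g(y)),\qquad M(x)=Dg(x)^{\mathsf T}S_T(g(x))\,Dg(x).$$

*Proof.* Suppose that $Dg$ is singular throughout a nonempty open subset of $\Omega$. Near a point where its rank is largest on this subset, the constant rank theorem shows that $g$ is not injective. This contradicts (A), so $\Omega_0$ is dense. The rest follows from the inverse function theorem and the chain rule. ∎

**Lemma 2.2.** *Let $G\subseteq\mathbb R^m$ be nonempty and open. Let $A(u):\mathbb R^m\to\mathbb R^l$ be linear mappings that depend continuously on $u\in G$ and all have nonzero kernel. Then $G$ contains a $C^1$ curve $\gamma$ with $\|\gamma'\|=1$ and $A(\gamma)\gamma'=0$. If $A$ is $C^1$, then $\gamma$ can be chosen $C^2$.*

*Proof.* On the open set where the rank of $A$ is largest, the orthogonal projector onto $\ker A(u)$ is as smooth as $A$. Applying it to a suitable fixed vector and normalizing, we obtain a local unit vector field in $\ker A$. By Peano's theorem this field has an integral curve. ∎

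## 3 Discussions of changes of variables

If $\varphi$ is a homeomorphism, then GVI$(f\circ\varphi,g\circ\varphi,K)$ is equivalent to GVI$(f,g,K)$. Strict monotonicity is unaffected by this substitution, but strong monotonicity is not.

**Example 3.1.** It is shown in [1, Sect. 3] that the pair
$$f(x)=(x_1^{1/2}+2,\ x_2^{1/2}),\qquad g(x)=(x_1^{1/3},\ x_2^{1/3}+1),\qquad x\in\mathbb R^2_+,$$
is not strongly monotone. For $0\le s\le t$, the Cauchy–Schwarz inequality gives
$$(t^{1/2}-s^{1/2})(t^{1/3}-s^{1/3})\ge\frac16\Big(\int_s^t\tau^{-7/12}d\tau\Big)^2=\frac{24}{25}\,(t^{5/12}-s^{5/12})^2.$$
So the same pair is strongly monotone in the variables $z_i=x_i^{5/12}$.

We therefore use two notions, the second of which does not depend on coordinates.

**Definition 3.1.** Assume (A), and let $L\subseteq K\cap g(\mathbb R^n)$ be a nonempty compact convex set.

(i) $L$ is a *strongly monotone section*, or simply a *section*, if $(f,g)$ is strongly monotone on $L$.

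(ii) $L$ is a *weak section* if there is an injective mapping $h:g^{-1}(L)\to\mathbb R^n$ such that $Q(x,y)\ge\|h(x)-h(y)\|^2$ for all $x,y\in g^{-1}(L)$.

Every section is a weak section. More generally, if $(f\circ\varphi,g\circ\varphi)$ is strongly monotone on $L$ with constant $c$, then $L$ is a weak section with $h=\sqrt c\,\varphi^{-1}$.

Let $d_r(n)$ be the largest integer $d$ such that, for every $K$, every $C^r$ pair in $\mathbb R^n$ satisfying (A) has a section of dimension $d$. The next result links this number to the rank of $M$.

**Proposition 3.1.** *Let $(f,g)$ be a $C^1$ pair satisfying* (A).

(i) *If $x_0\in\Omega_0$ and $\operatorname{rank}M(x_0)=k$, then $g(x_0)$ lies in a section of dimension $k$.*

(ii) *If $g$ is the identity, $f$ is $C^1$ on $\mathbb R^n$, and $\operatorname{rank}S_f\le k$ everywhere, then every weak section has dimension at most $k$.*

*Proof.* (i) Take $T$ from Lemma 2.1. Put $u_0=g(x_0)$, and let $E$ be the range of $S_T(u_0)$. If $L$ is a small closed ball about $u_0$ in $u_0+E$, then there is $c>0$ with $\langle S_T(u)v,v\rangle\ge c\|v\|^2$ for all $u\in L$ and $v\in E$. By (2.1) and the bi-Lipschitz property of $g$, the set $L$ is a section.

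(ii) Suppose that $L$ is a weak section with $\dim L>k$, and let $E$ be the direction space of its affine hull. The restriction of $S_f(u)$ to $E$ has nonzero kernel for every $u$. By Lemma 2.2, the relative interior of $L$ contains a $C^1$ curve $\gamma$ with $\|\gamma'\|=1$ and $S_f(\gamma)\gamma'=0$. For every $s$,
$$\frac{\|h(\gamma(t))-h(\gamma(s))\|^2}{(t-s)^2}\le\frac{Q(\gamma(t),\gamma(s))}{(t-s)^2}\longrightarrow\langle S_f(\gamma(s))\gamma'(s),\gamma'(s)\rangle=0\quad\text{as }t\to s.$$
Thus $h\circ\gamma$ is constant, which contradicts the injectivity of $h$. ∎

**Remark 3.1.** If $T$ is a strictly monotone $C^1$ gradient, then $S_T=DT$. Were this matrix singular on an open set, $T$ would be constant along the curve of Lemma 2.2. So gradients have sections of dimension $n$. The argument fails in general, since $S_Tv=0$ does not imply $DT\,v=0$.

## 4 Sections derived by using the parallelogram identity

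The following theorem is our main result.

**Theorem 4.1.** *Let $(f,g)$ be a $C^2$ pair satisfying* (A). *Let $U$ be the open set of all points that have an open neighbourhood $W\subseteq\Omega$ with the following properties:*

(i) *on $W$, the matrix $Dg$ is invertible and $M$ has constant rank $k\ge n/3$;*

(ii) *for $x,y\in W$,*
$$Q(x,y)\asymp\langle M(x)(y-x),y-x\rangle+\|y-x\|^4. \tag{4.1}$$

*Then $U$ is dense in $\Omega$. In particular, the pair has a section of dimension $\lceil n/3\rceil$.*

We prepare the proof with three lemmas. In them, $T$ is a strictly monotone $C^2$ mapping on an open ball $G$, and $S:=S_T$ has constant rank $k$ on $G$. By (2.1), $k\ge1$. Let $N(u):=\ker S(u)$, and let $P(u)$ be the orthogonal projector onto $N(u)$. Since the rank is constant, $P$ is $C^1$.

After shrinking $G$ about any given point $u_0$, we can write
$$S=B^{\mathsf T}B,\qquad B:G\to\mathbb R^{k\times n}\text{ of class }C^1. \tag{4.2}$$
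Indeed, let the columns of $E\in\mathbb R^{n\times k}$ span the range of $S(u_0)$. Near $u_0$ the matrix $E^{\mathsf T}SE$ is positive definite, and we set $B:=(E^{\mathsf T}SE)^{-1/2}E^{\mathsf T}S$. The matrices $B^{\mathsf T}B$ and $S$ agree on the range of $E$ and on $N(u)$. These two subspaces are complementary, so (4.2) holds.

We assume (4.2) in the lemmas. Then $\ker B(u)=N(u)$. Writing $\partial_v$ for the derivative in the direction $v$, define the bilinear mapping
$$\beta_u(v,w):=(\partial_vB)(u)\,w\in\mathbb R^k .$$

**Lemma 4.1.** *Let $u\in G$, $\beta=\beta_u$ and $v,w\in N(u)$. Put*
$$\sigma=\tfrac12\big(\beta(v,w)+\beta(w,v)\big),\qquad \alpha=\tfrac12\big(\beta(v,w)-\beta(w,v)\big).$$
*Then*
$$\langle\beta(v,v),\beta(w,w)\rangle=\|\sigma\|^2+3\|\alpha\|^2. \tag{4.3}$$

*Proof.* If $p_1,\dots,p_4\in G$ satisfy $p_1+p_3=p_2+p_4$, then
$$Q_T(p_1,p_2)+Q_T(p_2,p_3)+Q_T(p_3,p_4)+Q_T(p_4,p_1)=Q_T(p_1,p_3)+Q_T(p_2,p_4). \tag{4.4}$$
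To see this, compare the vectors paired with each $T(p_i)$ on the two sides.

For $y,z\in N(u)$ we have $B(u)(z-y)=0$. So (2.1) and (4.2) give $Q_T(u+\varepsilon y,u+\varepsilon z)=\varepsilon^4q(y,z)+o(\varepsilon^4)$, where
$$q(y,z):=\int_0^1\|\beta(y+t(z-y),z-y)\|^2dt=\tfrac14\|\beta(y+z,z-y)\|^2+\tfrac1{12}\|\beta(z-y,z-y)\|^2.$$
Note that $q(y,z)=q(z,y)=q(-y,-z)$. Apply (4.4) to the points $u+\varepsilon v$, $u+\varepsilon w$, $u-\varepsilon v$, $u-\varepsilon w$. Dividing by $\varepsilon^4$ and letting $\varepsilon\to0$, we obtain
$$2q(v,w)+2q(-v,w)=q(v,-v)+q(w,-w).$$
With $a=\beta(v,v)$ and $b=\beta(w,w)$, the terms are
$$q(\pm v,w)=\tfrac14\|b-a\pm2\alpha\|^2+\tfrac1{12}\|a+b\mp2\sigma\|^2,\qquad q(v,-v)=\tfrac43\|a\|^2,\qquad q(w,-w)=\tfrac43\|b\|^2.$$
Hence
$$\|b-a\|^2+4\|\alpha\|^2+\tfrac13\|a+b\|^2+\tfrac43\|\sigma\|^2=\tfrac43\|a\|^2+\tfrac43\|b\|^2,$$
which simplifies to (4.3). ∎

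Call a point $u\in G$ *regular* if $\beta_u(v,v)\ne0$ for every nonzero $v\in N(u)$. The next lemma is the main use of strict monotonicity.

**Lemma 4.2.** *The regular points form a dense open subset of $G$.*

*Proof.* Consider the linear mappings
$$A(u):v\mapsto\big(B(u)v,\ (\partial_vB)(u)P(u)\big),$$
which depend continuously on $u$. If $v\in N(u)$ and $\beta_u(v,v)=0$, then (4.3) gives $\beta_u(v,w)=0$ for all $w\in N(u)$. Therefore
$$\ker A(u)=\{v\in N(u):\beta_u(v,v)=0\}.$$
So $u$ is regular exactly when $A(u)$ is injective, and this is an open condition.

Suppose that some nonempty open subset of $G$ contains no regular point. By Lemma 2.2 there is a $C^1$ curve $\gamma$, defined near $t=0$, such that
$$\|\gamma'\|=1,\qquad\gamma'\in N(\gamma),\qquad\dot BP=0.$$
Here a dot denotes differentiation along $\gamma$.

We first show that $N$ is constant along $\gamma$. Differentiating $BP=0$ gives $B\dot P=0$, that is, $P\dot P=\dot P$. Transposing gives $\dot PP=\dot P$. Differentiating $P^2=P$ then gives $2\dot P=\dot P$, so $\dot P=0$. Thus $N(\gamma(t))$ is a fixed subspace $N_0$. It contains $\gamma'(t)$ for all $t$, and hence also $\gamma(t)-\gamma(0)$.

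Next, for all vectors $a,b,c$, the symmetry of second derivatives gives
$$\langle\partial_a\partial_bT,c\rangle=\partial_a\langle Sb,c\rangle+\partial_b\langle Sa,c\rangle-\partial_c\langle Sa,b\rangle. \tag{4.5}$$
For $b,c\in N_0$, both factors of $\langle Sb,c\rangle=\langle Bb,Bc\rangle$ vanish at $\gamma(t)$. So all first derivatives of this function vanish there. By (4.5), $\langle\partial_a\partial_bT(\gamma(t)),c\rangle=0$ for all $a,b,c\in N_0$. Taking $a=\gamma'(t)$, we see that the bilinear form
$$\omega(b,c):=\langle DT(\gamma(t))b,c\rangle,\qquad b,c\in N_0,$$
does not depend on $t$. Moreover, $\omega(c,c)=\langle S(\gamma(t))c,c\rangle=0$.

Finally, choose $t$ such that $c:=\gamma(t)-\gamma(0)\ne0$. Then
$$Q_T(\gamma(t),\gamma(0))=\int_0^t\omega(\gamma'(s),c)\,ds=\omega(c,c)=0.$$
This contradicts strict monotonicity. ∎

**Lemma 4.3.** *We have $n\le3k$.*

*Proof.* We may assume $k<n$. By Lemma 4.2 there is a regular point $u$. Write $N=N(u)$ and $\beta=\beta_u$. Following Otsuki [17], choose a unit vector $v\in N$ that minimizes $\|\beta(v,v)\|$. Then $a:=\beta(v,v)\ne0$. We claim that the linear mapping
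$$N\to\mathbb R^k\times\mathbb R^k,\qquad w\mapsto\big(\beta(v,w),\beta(w,v)\big) \tag{4.6}$$
is injective.

Let $w$ lie in its kernel, and put $b=\beta(w,w)$. Then $\beta(v+tw,v+tw)=a+t^2b$, and $\langle a,b\rangle=0$ by (4.3). The choice of $v$ gives
$$\|a\|^2+t^4\|b\|^2\ge\|a\|^2\big(1+2t\langle v,w\rangle+t^2\|w\|^2\big)^2\qquad\text{for all }t\in\mathbb R.$$
Let $t\to0$. The terms of first order force $\langle v,w\rangle=0$, and then the terms of second order force $w=0$. This proves the claim, so $n-k=\dim N\le2k$. ∎

*Proof of Theorem 4.1.* Let $\Omega'\subseteq\Omega$ be nonempty and open. By Lemma 2.1, there is a ball $G\subseteq g(\Omega')$ on which $g^{-1}$ is a bi-Lipschitz $C^2$ diffeomorphism and $T=f\circ g^{-1}$ is strictly monotone and $C^2$. Shrinking $G$ about a point where $S_T$ has largest rank, we may assume that the rank is a constant $k$ and that (4.2) holds. Lemma 4.3 gives (i) on $g^{-1}(G)$.

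Choose a regular point $u_0\in G$. By compactness of the unit sphere, there is $c_0>0$ such that $\|B(u)e\|+\|\beta_u(e,e)\|\ge c_0$ for all unit vectors $e\in\mathbb R^n$ and all $u$ near $u_0$. For such $u$ and for $\|v\|\le1$, it follows that
$$\|B(u)v\|+\|\beta_u(v,v)\|\ge c_0\|v\|^2. \tag{4.7}$$

By (2.1), $Q_T(u,u+v)^{1/2}$ is the $L^2(0,1)$ norm of the function
$$t\mapsto B(u+tv)v=B(u)v+t\,\beta_u(v,v)+\rho(t).$$
Since $B$ is $C^1$, for any $\varepsilon>0$ we have $\sup_t\|\rho(t)\|\le\varepsilon\|v\|^2$ once $u$ and $u+v$ are close enough to $u_0$. The $L^2(0,1)$ norm of $t\mapsto a+tb$ is comparable to $\|a\|+\|b\|$, with absolute constants. So by (4.7) the remainder can be absorbed, and near $u_0$ we obtain
$$Q_T(u,u+v)^{1/2}\asymp\|B(u)v\|+\|\beta_u(v,v)\|\asymp\|B(u)v\|+\|v\|^2 .$$

Now put $u=g(x)$ and $v=g(y)-g(x)$. Then $\|v\|\asymp\|y-x\|$ and $v=Dg(x)(y-x)+O(\|y-x\|^2)$. Hence
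$$Q(x,y)^{1/2}\asymp\|B(g(x))Dg(x)(y-x)\|+\|y-x\|^2 .$$
By Lemma 2.1 this is (4.1). Thus $g^{-1}(u_0)\in U\cap\Omega'$, and $U$ is dense. The last assertion follows from Proposition 3.1(i). ∎

The estimate (4.1) leaves only two possible orders of monotonicity on $U$.

**Corollary 4.1.** *Let $W$ and $k$ be as in Theorem 4.1.*

(i) *If $k=n$, then $Q(x,y)\asymp\|x-y\|^2$ near each point of $W$.*

(ii) *If $k<n$, then $Q(x,y)\ge c\|x-y\|^4$ on $W$ for some $c>0$. If $0<\tau<4$, then no injective mapping $h$ satisfies $Q(x,y)\ge\|h(x)-h(y)\|^\tau$ on a nonempty open subset of $W$.*

*Proof.* Only the last assertion does not follow at once from (4.1). Since $M$ is $C^1$, Lemma 2.2 gives a $C^2$ curve $\gamma$ in the given subset with $\|\gamma'\|=1$ and $M(\gamma)\gamma'=0$. As $\gamma(t)-\gamma(s)=(t-s)\gamma'(s)+O(|t-s|^2)$, the estimate (4.1) gives $Q(\gamma(s),\gamma(t))=O(|t-s|^4)$. So $h\circ\gamma$ is locally Hölder continuous with exponent $4/\tau>1$. It is therefore constant, which contradicts injectivity. ∎

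**Remark 4.1.** For $C^1$ vector fields $X,Y$ with values in $N$, differentiating $BX=BY=0$ gives $B[X,Y]=\beta(Y,X)-\beta(X,Y)$. So $\alpha$ measures the failure of $N$ to be integrable. If $N$ is integrable, then (4.3) has the form of the Gauss equation of a flat submanifold. In that case the two components of (4.6) coincide, and $k\ge n/2$. The extra term $3\|\alpha\|^2$ has the same form as the correction in O'Neill's curvature formula [16].

## 5 Sharpness derived from a cubic mapping

**Theorem 5.1.** *Let $n\ge1$ and $k$ be integers with $n/3\le k\le n$. There is a polynomial mapping $f:\mathbb R^n\to\mathbb R^n$ of degree at most three such that:*

(i) *$f$ is strictly monotone on $\mathbb R^n$;*

(ii) *$\operatorname{rank}S_f(x)=k$ for every $x$, so that every weak section of $(f,\mathrm{id})$ has dimension at most $k$;*

(iii) *$f$ satisfies the hypotheses of Theorem 2.1 with $K=\mathbb R^n_+$.*

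*Proof.* Let $m\in\{0,1,2\}$. Define $J:\mathbb R^m\to\mathbb R^m$ by $J(w_1,w_2)=(-w_2,w_1)$ if $m=2$, and by $J=0$ otherwise. In all three cases,
$$\langle Jv,v\rangle=0,\qquad\|w\|^2\|v\|^2=\langle w,v\rangle^2+\langle Jw,v\rangle^2 .$$
Define a mapping of $\mathbb R^m\times\mathbb R$ into itself by
$$\Phi_m(w,t):=\Big(\|w\|^2(w+\sqrt3\,Jw)+2t\,Jw,\ \ t+\sqrt3\,\|w\|^2\Big). \tag{5.1}$$
For a direction $(v,s)$, we compute
$$\begin{aligned}\langle D\Phi_m(w,t)(v,s),(v,s)\rangle&=\|w\|^2\|v\|^2+2\langle w,v\rangle\langle w+\sqrt3Jw,v\rangle+2s\langle Jw,v\rangle+s^2+2\sqrt3\,s\langle w,v\rangle\\&=\big(s+\sqrt3\,\langle w,v\rangle+\langle Jw,v\rangle\big)^2 .\end{aligned}$$
This is the square of a nonzero linear form in $(v,s)$. So $S_{\Phi_m}$ has rank one everywhere. By (2.1),
$$Q_{\Phi_m}\big((w,t),(w+v,t+s)\big)=\Big(s+\langle\sqrt3\,w+Jw,v\rangle+\tfrac{\sqrt3}2\|v\|^2\Big)^2+\tfrac14\|v\|^4. \tag{5.2}$$
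The right side vanishes only if $v=0$ and $s=0$. Hence $\Phi_m$ is strictly monotone.

Since $k\le n\le3k$, we can write $n=\sum_{j=1}^k(m_j+1)$ with $m_j\in\{0,1,2\}$. The product mapping $f_0=\Phi_{m_1}\times\dots\times\Phi_{m_k}$ is strictly monotone, and $S_{f_0}$ has rank $k$ everywhere.

If $k=n$, then $f_0$ is the identity, and we take $f=f_0$. Otherwise $f_0$ has degree three and $\langle f_0^\infty(x),x\rangle=\sum_j\|w^{(j)}\|^4$, where $w^{(j)}$ is the $w$-part of the $j$th block. This function vanishes exactly on a subspace $E$ of dimension $k\le n-1$. Choose an orthogonal matrix $O$ that maps $E$ into the hyperplane $x_1+\dots+x_n=0$, and put $f(x)=Of_0(O^{\mathsf T}x)$. Strict monotonicity and the rank are unchanged. The hyperplane meets $\mathbb R^n_+$ only at the origin, so (iii) holds. The statement on weak sections follows from Proposition 3.1(ii). ∎

**Remark 5.1.** For $m=2$, use the coordinate $\theta=2t+\sqrt3\|w\|^2$ in place of $t$. Then (5.2) becomes
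$$4Q_{\Phi_2}=\big(\theta'-\theta+2\langle Jw,w'\rangle\big)^2+\|w'-w\|^4 .$$
The right side is the fourth power of the Korányi distance on the Heisenberg group [8]. The kernels of $S_{\Phi_2}$ are the horizontal planes of that group, which are not integrable, as Remark 4.1 requires.

## 6 Sections under weaker smoothness conditions

Theorem 4.1 bounds the rank of a matrix built from first derivatives, but its proof uses second derivatives. We now show that the bound is false without them.

**Theorem 6.1.** *For every $n$ there is a strictly monotone $C^1$ mapping $f:\mathbb R^n\to\mathbb R^n$ such that $\operatorname{rank}S_f\le1$ everywhere, and $f(x)-Ax$ is bounded for some positive definite matrix $A$.*

*Proof.* We solve $S_f=\nabla\psi\nabla\psi^{\mathsf T}$ with the corrugations of [12, 11]. The additional point is to make the iteration converge fast enough to preserve strict monotonicity. Below, "periodic" means $2\pi$-periodic in each variable.

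Let $\mathcal E$ consist of the vectors $e_i$ and the vectors $e_i+e_l$ with $i<l$. The matrices $\eta\eta^{\mathsf T}$, $\eta\in\mathcal E$, form a basis of the symmetric matrices. Let $c_\eta(R)$ denote the coordinates of $R$ in this basis. Put $A=\sum_\eta\eta\eta^{\mathsf T}$, so that $A\succeq I$.

*One step.* Let $T$ be a smooth mapping and let $\psi,a$ be smooth functions, with $T(x)-Ax$, $\psi$ and $a$ periodic. Put $R=S_T-\nabla\psi\nabla\psi^{\mathsf T}$. For $\eta\in\mathcal E$ and a positive integer $\lambda$, write $\vartheta=\lambda\langle\eta,x\rangle$ and set
$$\tilde\psi=\psi+\frac{\sqrt2\,a}\lambda\sin\vartheta,\qquad\tilde T=T+\frac{2\sqrt2\,a}\lambda\sin\vartheta\,\nabla\psi+\frac{a^2}{2\lambda}\sin2\vartheta\,\eta .$$
The added terms are smooth and periodic. Uniformly in $x$, as $\lambda\to\infty$,
$$\begin{aligned}\nabla\tilde\psi&=\nabla\psi+\sqrt2\,a\cos\vartheta\,\eta+O(1/\lambda),\\D\tilde T&=DT+2\sqrt2\,a\cos\vartheta\,\nabla\psi\,\eta^{\mathsf T}+a^2\cos2\vartheta\,\eta\eta^{\mathsf T}+O(1/\lambda).\end{aligned} \tag{6.1}$$
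Since $2\cos^2\vartheta-\cos2\vartheta=1$, it follows that
$$S_{\tilde T}-\nabla\tilde\psi\nabla\tilde\psi^{\mathsf T}=R-a^2\eta\eta^{\mathsf T}+O(1/\lambda). \tag{6.2}$$

*The iteration.* We construct pairs $(T_j,\psi_j)$ of the above kind such that $R_j:=S_{T_j}-\nabla\psi_j\nabla\psi_j^{\mathsf T}$ satisfies
$$\tfrac12\,4^{-j}\le c_\eta(R_j)\le2\cdot4^{-j}\qquad\text{for all }\eta\in\mathcal E. \tag{6.3}$$
Start with $T_0(x)=Ax$ and $\psi_0=0$. Given $(T_j,\psi_j)$, put
$$a_\eta=\big(c_\eta(R_j)-4^{-j-1}\big)^{1/2}.$$
These functions are positive, smooth and periodic, and they are at most $\sqrt2\cdot2^{-j}$. They satisfy $R_j-\sum_\eta a_\eta^2\eta\eta^{\mathsf T}=4^{-j-1}A$.

Perform one step for each $\eta\in\mathcal E$ in turn, with $a=a_\eta$, and call the result $(T_{j+1},\psi_{j+1})$. Choose each frequency $\lambda$ after the preceding steps have been made. By (6.2), if the frequencies are large enough, then (6.3) holds for $j+1$, the errors in (6.1) are at most $2^{-j}$, and
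$$\|T_{j+1}-T_j\|_\infty+\|\psi_{j+1}-\psi_j\|_\infty\le8^{-j}. \tag{6.4}$$

*The limit.* By (6.1), each step of stage $j$ changes $\nabla\psi$ by at most $C2^{-j}$, where $C$ depends only on $n$. So all gradients $\nabla\psi$ that occur are uniformly bounded. By (6.1) again, each step of stage $j$ changes $DT$ by at most $C'2^{-j}$, where $C'$ depends only on $n$. Together with (6.4), this shows that $T_j\to f$ and $\psi_j\to\psi$ uniformly with their first derivatives. The mapping $f(x)-Ax$ is periodic, hence bounded. Since $R_j\to0$, we have $S_f=\nabla\psi\nabla\psi^{\mathsf T}$, which has rank at most one.

Finally, (6.3) gives $S_{T_j}\succeq R_j\succeq\frac124^{-j}I$, and (6.4) gives $\|f-T_j\|_\infty\le2\cdot8^{-j}$. Hence, for every $j$,
$$Q_f(x,y)\ge\tfrac12\,4^{-j}\|x-y\|^2-4\cdot8^{-j}\|x-y\| .$$
If $x\ne y$, the right side is positive for large $j$. So $f$ is strictly monotone. ∎

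For continuous pairs, even segments are lost.

**Proposition 6.1.** *For every $n$ there is a continuous strictly monotone mapping $f:\mathbb R^n\to\mathbb R^n$ such that $f(x)-x$ is bounded and every weak section of $(f,\mathrm{id})$ is a point.*

*Proof.* Let $\phi:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $\phi'=0$ almost everywhere and $\phi(t+1)=\phi(t)+1$. Such a function is obtained by extending a strictly increasing singular function of $[0,1]$ onto itself [20]. Put $f(x)=(\phi(x_1),\dots,\phi(x_n))$. Then $f$ is strictly monotone and $f(x)-x$ is bounded.

Suppose that a weak section contains a segment $x+tv$, $0\le t\le1$, with $v\ne0$. The function $\chi(t)=\langle f(x+tv),v\rangle$ is increasing, and $\chi'=0$ almost everywhere. The mapping $H(t)=h(x+tv)$ satisfies
$$\|H(t)-H(s)\|^2\le(t-s)\big(\chi(t)-\chi(s)\big).$$
So $H'=0$ wherever $\chi'=0$. For disjoint intervals $(s_i,t_i)$, the Cauchy–Schwarz inequality gives
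$$\sum_i\|H(t_i)-H(s_i)\|\le\Big(\sum_i(t_i-s_i)\Big)^{1/2}\big(\chi(1)-\chi(0)\big)^{1/2}.$$
Thus $H$ is absolutely continuous, and therefore constant. This contradicts the injectivity of $h$. ∎

We can now answer the question of the introduction.

**Theorem 6.2.** *For every $n\ge1$,*
$$d_0(n)=0,\qquad d_1(n)=1,\qquad d_r(n)=\lceil n/3\rceil\quad(2\le r\le\infty).$$
*These values do not change if sections are replaced by weak sections. Nor do they change if we consider only pairs $(f,\mathrm{id})$ that satisfy the hypotheses of Theorem 2.1 with $K=\mathbb R^n_+$.*

*Proof.* Every point of $g(\Omega)$ forms a section, so $d_0(n)\ge0$. For a $C^1$ pair, Lemma 2.1 and (2.1) show that $M$ is nonzero at some point of $\Omega_0$. So $d_1(n)\ge1$ by Proposition 3.1(i). The lower bound for $r\ge2$ is Theorem 4.1.

The upper bounds, for weak sections, follow from Proposition 6.1, from Theorem 6.1 with Proposition 3.1(ii), and from Theorem 5.1 with $k=\lceil n/3\rceil$. The first two examples are weakly homogeneous of degree one, with leading terms $x$ and $Ax$. They therefore satisfy the hypotheses of Theorem 2.1 for every $K$. The third satisfies them by Theorem 5.1(iii). ∎

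## 7 Consequences for GVIs and their subcases

### 7.1 An error bound for GVIs

Error bounds are proposed in [1] as a topic for further study. For polynomial problems, Hölder error bounds are known with exponents that depend on the degree and the dimension [19, 3]. If every solution is to be covered, some dependence on the degree is unavoidable, as $f(x)=x^{2m+1}$ shows at $x=0$. At solutions in the set $U$ of Theorem 4.1, both dependences disappear.

**Theorem 7.1.** *Let $(f,g)$ be a $C^2$ pair satisfying* (A), *and let $x^*\in U$. Put $\kappa=1$ if $M(x^*)$ is nonsingular, and $\kappa=1/3$ otherwise. There are a neighbourhood $W$ of $x^*$ and a constant $C$ with the following property. For every closed convex set $L\subseteq K$ and every $\xi\in\mathbb R^n$ such that $x^*$ solves* GVI$(f+\xi,g,L)$,
$$\|x-x^*\|\le C\,\big\|(f+\xi,g)^{nat}_L(x)\big\|^{\kappa}\qquad\text{for all }x\in W.$$
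*For a suitable choice of $L$ and $\xi$, no such bound holds with a larger exponent.*

*Proof.* Let $r=(f+\xi,g)^{nat}_L(x)$. Then $g(x)-r$ is the projection of $g(x)-f(x)-\xi$ onto $L$. The projection inequality and the fact that $x^*$ is a solution give
$$\langle f(x)+\xi-r,\ g(x^*)-g(x)+r\rangle\ge0,\qquad\langle f(x^*)+\xi,\ g(x)-r-g(x^*)\rangle\ge0.$$
Adding these inequalities, we obtain, for $x$ near $x^*$,
$$Q(x,x^*)\le\langle r,\ f(x)-f(x^*)+g(x)-g(x^*)\rangle-\|r\|^2\le C_1\|r\|\,\|x-x^*\|.$$
Here $C_1$ is a local Lipschitz constant of $f+g$. By Corollary 4.1, $Q(x,x^*)\ge c\|x-x^*\|^{1+1/\kappa}$ near $x^*$. The bound follows, with $W$ and $C$ independent of $L$ and $\xi$.

The residual is Lipschitz near $x^*$, so the exponent can never exceed $1$. Now let $M(x^*)$ be singular. Choose $e\in\ker M(x^*)$ such that $v=Dg(x^*)e$ is a unit vector. Take $\xi=-f(x^*)$ and $L=\{g(x^*)+tv:|t|\le\varepsilon\}$ with $\varepsilon>0$ small. The points $x_t=g^{-1}(g(x^*)+tv)$ satisfy $x_t-x^*=te+O(t^2)$. So $Q(x^*,x_t)=O(t^4)$ by (4.1). For small $t\neq0$, the residual at $x_t$ equals $\langle f(x_t)-f(x^*),v\rangle v$. Its norm is $Q(x^*,x_t)/|t|=O(|t|^3)$, while $\|x_t-x^*\|\asymp|t|$. Hence the exponent cannot exceed $1/3$. ∎

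### 7.2 Reducing to special VIs and CPs

**I. VIs.** For a single mapping, Theorem 4.1 gives a test for nonuniqueness.

**Corollary 7.1.** *Let $f$ be monotone and $C^2$ on an open ball $G\subseteq\mathbb R^n$, with $\operatorname{rank}S_f<n/3$ on $G$. Then there are a nondegenerate segment $L\subseteq G$ and a vector $\xi$ such that every point of $L$ solves* VI$(f+\xi,L)$.

*Proof.* Apply Theorem 4.1 to a closed ball in $G$. It shows that $f$ is not strictly monotone there, so $Q_f(x,y)=0$ for some $x\ne y$. The function $t\mapsto\langle f(x+t(y-x)),y-x\rangle$ is nondecreasing on $[0,1]$ and has equal end values, so it is constant. Take $L=[x,y]$ and $\xi=-f(x)$. ∎

By Theorem 5.1, the threshold $n/3$ in this corollary is sharp.

**II. Polynomial GVIs and CPs.** Let $f$ and $g$ be polynomial mappings satisfying (A). By the Tarski–Seidenberg theorem, the points of $\mathbb R^n$ that have a neighbourhood with properties (i) and (ii) of Theorem 4.1 form an open semialgebraic set. The set $\Omega\setminus U$ lies in its boundary. So Corollary 4.1 and Theorem 7.1 apply at all points of $\Omega$ outside a proper algebraic subset. Theorem 5.1(iii) shows that the worst case already occurs for a uniquely solvable cubic CP.

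**III. Tensor VIs.** Here $f$ is a homogeneous polynomial mapping plus a constant. The gap between strict and strong monotonicity for this class was pointed out in [21]. The next example shows that the gap can persist on every open set and in all coordinates.

**Example 7.1.** On $\mathbb R^2$, let
$$F(w)=\|w\|^2(w+\sqrt3\,Jw).$$
The monotonicity of $F$ is the borderline case of a known sector inequality for $\|w\|^{p-2}w$ with $p=4$ (see [15]). Setting $t=s=0$ in the computations of Sect. 5, we find that $Q_F(w,w')\ge\frac14\|w-w'\|^4$ and that $\operatorname{rank}S_F\le1$ everywhere.

On $\mathbb R^n$, let $f$ be the product of $\lfloor n/2\rfloor$ copies of $F$, with one further factor $t\mapsto t^3$ if $n$ is odd. Then $f$ is a strictly monotone homogeneous cubic, and $\langle f(x),x\rangle>0$ for $x\ne0$. So Theorem 2.1 applies to $f+\xi$ for every $K$ and every $\xi$. Yet by Proposition 3.1(ii), no weak section has dimension greater than $\lceil n/2\rceil$.

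## 8 Conclusion

We have determined how much strong monotonicity is forced by strict monotonicity. A strictly monotone pair in $\mathbb R^n$ is strongly monotone on a convex set of dimension $0$, $1$ or $\lceil n/3\rceil$, according as it is continuous, $C^1$ or $C^2$. Each value is optimal, even for uniquely solvable weakly homogeneous problems and even after a change of variables. For $C^2$ pairs, the order of monotonicity is $2$ or $4$ on a dense open set.

Two questions remain open. For homogeneous polynomial mappings that are strictly monotone on $\mathbb R^n$, our results place the guaranteed dimension between $\lceil n/3\rceil$ and $\lceil n/2\rceil$, but do not determine it in general. We also do not know for which Hölder exponents $\mu$ the rank bound holds for $C^{1,\mu}$ pairs.
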